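\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hW}{\hat W}
\newcommand{\hM}{\hat M}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}

\title{A Convex ROAD for Several Gaussian Classes:\\ Dimension-Free Sampling Theory for Non-Degenerate Fits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
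The Regularized Optimal Affine Discriminant (ROAD) uses the pooled sample covariance matrix even when that matrix is singular. We study what this does to the fitted rule, for $K$ Gaussian classes with a common covariance matrix and for a convex multi-class form of ROAD with any fixed convex penalty. There is no condition on the number of features, on sparsity, or on the eigenvalues of the positive definite covariance matrix. When the true and sample covariances of its $K-1$ scores are non-degenerate, the fit coincides with a fit that uses the \emph{true} covariance matrix and noisier class means. The noise has a density, relative to standard Gaussian noise, bounded by a power of the sample size $n$. This gives simultaneous bounds for all coefficients. We also estimate the whole confusion matrix from the training sample. For fixed $K$ and comparable class sizes the error is of order $\sqrt{(\log n)/n}$, under a non-degeneracy condition that can be checked from the data. The step from two classes to several rests on an inequality for the expected determinant of a Wishart matrix acting on several columns at once.
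\end{abstract}

\section{Introduction}

In studies of gene expression, thousands of correlated measurements are used to assign a modest number of patients to disease subtypes. The covariance matrix $\Sigma$ of the $p$ features cannot be estimated well from $n\ll p$ observations, and the plug-in Fisher rule breaks down (Bickel and Levina, 2004). Fan, Feng and Tong (2012) argued that correlation is nevertheless too valuable to discard. Their ROAD minimizes the sample variance $w^T\hS w$ subject to an affine constraint and an $L_1$ constraint. The sample covariance $\hS$ itself is left unregularized.

They asked whether the error rate of the fitted rule can be read off the training sample, and which features the rule will select. They closed with a proposal for $K$ classes and left its theory open. For two classes, their bound on the difference between the apparent and true error rates is at least of order $c^2\sqrt{(\log p)/n}$, where $c$ is the $L_1$ radius; see also the correction by Bak and Jensen (2014). Such a bound is informative only when there is almost no overfitting.

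This paper describes the overfitting itself, for any number of classes. The fit is a $p\times d$ matrix $\hW$ with $d=K-1$. We show that, for non-degenerate fits, using $\hS$ in place of $\Sigma$ has two effects. The quadratic part of the criterion is rescaled by a $d\times d$ matrix, and extra noise is added to the class means. The noise is Gaussian in a strong sense: the probability of \emph{every} event is at most its Gaussian probability times a power of $n$. Neither $p$ nor $\Sigma$ enters that factor. The $d\times d$ matrix can be estimated, and this yields the true distribution of the discriminant scores in each class.

There is a large literature on sparse discriminants. For two classes, see Cai and Liu (2011) and Kolar and Liu (2015). Convex multi-class methods were proposed by Gaynanova, Booth and Wells (2016) and by Mai, Yang and Zou (2019), whose criterion we use. Further theory is in Gaynanova and Kolar (2015) and Gaynanova (2020). These papers prove consistency when the Bayes rule is sparse or has small $L_1$ norm, usually with conditions on $\Sigma$.

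Sharp descriptions of inconsistent estimators are mostly based on the convex Gaussian min--max theorem (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015). That theorem compares optimal values, and it reaches the optimizer through the growth of the objective. In this way Celentano, Montanari and Wei (2023) compare the Lasso with a known-covariance model, for $p\asymp n$ and well-conditioned $\Sigma$. An extension of the min--max theorem to matrix variables has recently been announced (arXiv:2612.44434); we do not use it. Matrix parameters have also been treated, in the limit with $p/n$ fixed, by message passing (Loureiro et al., 2021) and by the Kac--Rice formula (Asgari, Montanari and Saeed, 2025). The latter is closest to our method.

The closest results on error estimation are those of Bellec (2023) and, for several responses, Bellec and Romon (2021) and Tan, Romon and Bellec (2024). Our degrees-of-freedom matrix is their interaction matrix, and our covariance correction has the form familiar from that work. Their guarantees rely on strong convexity, or on sparsity together with eigenvalue conditions. We need none of these, and $p$ is arbitrary.

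Section 2 illustrates the size of the effects with the Fisher discriminant. Section 3 defines the multi-class ROAD and its degrees of freedom. The main results are stated in Section 4 and discussed in Section 5. The appendix contains the proofs.

\section{Apparent and True Error of the Fisher Discriminant}

Consider two classes of equal size with means $\pm\mu_d$, and let $\hat w=\hS^{-1}\hat\mu_d$. Suppose that $p/n\to y<1$ and that $\Delta_p=\mu_d^T\Sigma^{-1}\mu_d$ is fixed. Standard Wishart calculations (see El Karoui and K\"osters, 2011) give
\[
\hat w^T\hS\hat w=\hat w^T\hat\mu_d\to\frac{\Delta_p+y}{1-y},\qquad
\hat w^T\Sigma\hat w\to\frac{\Delta_p+y}{(1-y)^3},\qquad
\hat w^T\mu_d\to\frac{\Delta_p}{1-y}.
\]
With $\Delta_p=1$ and $y=1/2$, the apparent error rate is $4.2\%$ and the true one is $28.2\%$. The discrepancy is large, but the single number $L=1-y$ removes it. One divides the apparent variance by $L^2$ and subtracts $L^{-1}-1$ from the apparent margin.

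These formulas depend on the features being fixed in advance. ROAD chooses its features with the same data, from a pool of any size, and it has no closed form. We will show that the same two corrections remain valid once $L$ is replaced by a suitable matrix.

\section{Multi-Class ROAD}

\subsection{The criterion}

Class $k$ contributes $n_k$ independent observations from $\mathcal N_p(\mu_k,\Sigma)$, for $k=1,\dots,K$, and $\Sigma$ is positive definite. Put
\[
n=\textstyle\sum_kn_k,\qquad \pi_k=n_k/n,\qquad d=K-1,\qquad m=n-K,
\]
and assume $m>d\ge1$. Choose class codes $y_k\in\R^d$ with $\sum_k\pi_ky_k=0$ and $\sum_k\pi_ky_ky_k^T=I$. Define $\mu_a=\sum_k\pi_k\mu_k$ and $M=\sum_k\pi_k\mu_ky_k^T$. Then $\mu_k=\mu_a+My_k$, $|y_k|^2=n/n_k-1$, and $MM^T$ is the between-class covariance. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm.

The sample versions $\hat\mu_a$ and $\hM$ and the pooled covariance $\hS$ are independent. The vector $\hat\mu_a-\mu_a$ and the columns of $\hM-M$ are independent $\mathcal N_p(0,\Sigma/n)$. Also $\hS=Z^TZ/m$, where $Z$ has $m$ independent $\mathcal N_p(0,\Sigma)$ rows.

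Let $\psi:\R^{p\times d}\to(-\infty,\infty]$ be a proper closed convex function that does not depend on the data. We study
\begin{equation}\label{road}
\hW=\argmin_{W\in\R^{p\times d}}\Bigl\{\tfrac12\tr(W^T\hS W)-\tr(\hM^TW)+\psi(W)\Bigr\}.
\end{equation}
Almost surely there is at most one minimizer (Lemma~\ref{density}). A new observation $X$ is classified by its scores $\hW^TX$.

The main example is the group penalty
\begin{equation}\label{group}
\psi(W)=\lambda\sum_{j=1}^p|W_{j\cdot}|,\qquad\lambda>0,
\end{equation}
for which \eqref{road} is the criterion of Mai, Yang and Zou (2019), written with orthonormal contrasts. Constraints such as $\sum_j|W_{j\cdot}|\le c$ are also allowed. For two classes of equal size, $\hM=\hat\mu_d$. A non-zero solution $\hat w$ of \eqref{road}--\eqref{group} then minimizes $w^T\hS w$ among vectors with the same value of $w^T\hat\mu_d$ and no larger $L_1$ norm. Hence it is a positive multiple of a ROAD direction.

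The apparent and true within-class covariances of the scores are
\[
P=\hW^T\hS\hW,\qquad Q=\hW^T\Sigma\hW.
\]
When both are positive definite, let $\Lambda$ be the unique positive definite solution of
\begin{equation}\label{Lambda}
\Lambda Q\Lambda=P.
\end{equation}

\subsection{Degrees of freedom}

Define the $d\times d$ matrices $D$ and $L$ by
\begin{equation}\label{df}
D_{ab}=\tr\Bigl(\hS\,\frac{\partial\hW_{\cdot a}}{\partial\hM_{\cdot b}}\Bigr),\qquad L=I-D/m .
\end{equation}
Both are functions of the data. By Lemma~\ref{density}, they are almost surely defined when $\hW$ exists, and $0\preceq L\preceq I$.

For the penalty \eqref{group}, let $S$ be the set of selected features and $\hat s$ its size. The derivative $\partial\hW/\partial\hM$ vanishes outside the rows in $S$. On those rows it is the inverse of
\[
\hS_{SS}\otimes I_d+\bigoplus_{j\in S}\frac{\lambda}{|\hW_{j\cdot}|}\Bigl(I_d-\frac{\hW_{j\cdot}^T\hW_{j\cdot}}{|\hW_{j\cdot}|^2}\Bigr).
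\]
In particular $L\succeq(1-\hat s/m)I$. For the entrywise $L_1$ penalty, $D$ is diagonal and lists the support sizes $\hat s_1,\dots,\hat s_d$ of the columns.

\section{Sampling Properties}

\subsection{A Gaussian representation}

For $\kappa\ge2$ let
\[
\cG_\kappa=\{\hW\text{ exists, and all eigenvalues of $P$ and $Q$ lie in }[\kappa^{-1},\kappa]\}.
\]
This event concerns two $d\times d$ matrices only. Let $\gamma$ be the law of a pair of $p\times d$ matrices with independent standard normal entries.

\begin{thm}\label{main}
There is an absolute constant $C_0$ for which the following holds, whatever $p$, $\Sigma$, $\mu_1,\dots,\mu_K$, $\psi$ and $\kappa\ge2$ are. On an enlarged probability space there are random matrices $G,H\in\R^{p\times d}$ and $R,\Lambda'\in\R^{d\times d}$ with two properties.

(i) On $\cG_\kappa$ we have $R^TR=P$, the matrix $\Lambda'$ is symmetric positive definite with $\|\Lambda'-\Lambda\|\le(n\kappa)^{-5}$, and
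\begin{equation}\label{identity}
\hM-\hS\hW=\tilde M-\Sigma\hW\Lambda',\qquad\text{where}\quad
\tilde M=M+\Sigma^{1/2}\Bigl(\frac{G}{\sqrt n}+\frac{HR}{\sqrt m}\Bigr).
\end{equation}
Consequently
\begin{equation}\label{known}
\hW=\argmin_W\Bigl\{\tfrac12\tr(\Lambda'W^T\Sigma W)-\tr(\tilde M^TW)+\psi(W)\Bigr\}.
\end{equation}

(ii) For every Borel set $\cB$,
\begin{equation}\label{dom}
\PP\{\cG_\kappa,\ (G,H)\in\cB\}\le(n\kappa)^{C_0d^2}\gamma(\cB).
\end{equation}
\end{thm}

\begin{remark}
The matrices $R$ and $\Lambda'$ are not independent of $(G,H)$, but they have only $d^2$ entries each. Suppose that a property of the known-covariance problem \eqref{known} holds for all their admissible values, except on a set of Gaussian measure $e^{-t}(n\kappa)^{-C_0d^2}$. Then on $\cG_\kappa$ it holds for $\hW$, except with probability $e^{-t}$. The property may concern a single coefficient or the selected set, since no continuity is required. Taking $\kappa$ to be a fixed power of $n$ changes only the constant in the exponent.
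\end{remark}

We illustrate with feature selection. The Bayes rule depends on $X$ through $W_\infty^TX$, where $W_\infty=\Omega M$ and $\Omega=\Sigma^{-1}$.

\begin{cor}\label{coord}
Use the penalty \eqref{group}, and let $t>0$. For an absolute constant $C$, put
\[
r_j=\lambda\sum_{i=1}^p|\Omega_{ji}|+\Bigl\{\Omega_{jj}\Bigl(\frac1n+\frac{\|P\|}{m}\Bigr)\Bigr\}^{1/2}
\Bigl\{\sqrt{2\log p}+C\sqrt{t+d^2\log(n\kappa)}\Bigr\}.
\]
Outside an event of probability at most $e^{-t}$, the event $\cG_\kappa$ implies $|(\hW\Lambda'-W_\infty)_{j\cdot}|\le r_j$ for all $j$. In particular, every feature with $|(W_\infty)_{j\cdot}|>r_j$ is then selected.
\end{cor}

This sure screening statement needs no sparsity of $W_\infty$ and no irrepresentable condition. For the Lasso with one response, Javanmard and Montanari (2018) obtain coordinatewise control of a similar kind under a sparsity assumption.

\subsection{Estimation of the confusion matrix}

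Given the training sample, the scores of a new observation from class $k$ have the law $\mathcal N_d(\nu_k,Q)$, where $\nu_k=\hW^T\mu_k$. We estimate its parameters by
\begin{equation}\label{est}
\hat Q=L^{-1}PL^{-1},\qquad \hat\nu_k=\hW^T\hat\mu_k-\frac mn\,(L^{-1}-I)\,y_k .
\end{equation}
The guarantee holds on the event
\[
\cO_\kappa=\{\hW\text{ exists},\ \kappa^{-1}I\preceq P\preceq\kappa I,\ L\succeq\kappa^{-1}I\},
\]
which can be checked from the data. For the group penalty, its last condition holds whenever $\hat s\le(1-\kappa^{-1})m$.

\begin{thm}\label{risk}
For each $\kappa\ge2$ there is a constant $C_1$, depending on $\kappa$ only, with the following property. Let $d^2\log n\le t\le n/C_1$. Outside an event of probability at most $e^{-t}$, the event $\cO_\kappa$ implies that, for every $k$,
\[
\|\hat Q-Q\|\le C_1\sqrt{t/n},\qquad|\hat\nu_k-\nu_k|\le C_1\sqrt{t/n_k},
\]
and
\begin{equation}\label{tv}
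\sup_{A}\bigl|\mathcal N_d(\hat\nu_k,\hat Q)(A)-\mathcal N_d(\nu_k,Q)(A)\bigr|\le e_k:=C_1\sqrt{t\Bigl(\frac dn+\frac1{n_k}\Bigr)},
\end{equation}
where the supremum is over Borel subsets of $\R^d$.
\end{thm}

A classifier based on the scores is a partition of $\R^d$. Thus \eqref{tv} controls every entry of its confusion matrix, even if the partition is chosen from the data. For fixed $K$ and $\kappa$ and comparable class sizes, the rate is $\sqrt{(\log n)/n}$. It does not involve $p$, the $L_1$ norm of the fit, or $\Sigma$. The fit may use a fixed fraction of $m$ features and may be far from the Bayes rule.

\begin{remark}
The result says something beyond the one-column case even when the criterion separates over columns. With the entrywise $L_1$ penalty, the true covariance of scores $a$ and $b$ is estimated by $P_{ab}/\{(1-\hat s_a/m)(1-\hat s_b/m)\}$. The overlap of the two selected sets plays no role.
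\end{remark}

The estimate can be used to choose the penalty without holding out data.

\begin{cor}\label{tune}
Fit \eqref{road} with $N_0$ fixed penalties and attach a partition of $\R^d$ to each fit. Among the fits that satisfy $\cO_\kappa$, if there are any, choose one with the smallest error rate computed from \eqref{est} and given class probabilities. For $t$ as in Theorem~\ref{risk}, with probability at least $1-N_0e^{-t}$, its true error rate exceeds the smallest true error rate among those fits by at most $2\max_ke_k$.
\end{cor}

\section{Discussion}

Theorem~\ref{main} gives one explanation of why an unregularized sample covariance is usable in high dimensions. A non-degenerate fit sees the error in $\hS$ only through one $p\times d$ noise matrix, of the same kind as the noise already present in the class means, and through a $d\times d$ rescaling. Theorem~\ref{risk} shows that the rescaling can be estimated.

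The difficulty specific to $K\ge3$ lies in the Hessian of \eqref{road}. With one column, its determinant is affine in the contribution of each observation, so the expected determinant is elementary. With $d$ columns each observation enters $d$ times, and the penalty couples the copies. Lemma~\ref{det} bounds the resulting expectation with a constant that does not depend on $p$.

Several cases are not covered. The proofs use normality throughout. They do not apply to rank-deficient fits, or to penalties that depend on the data, such as those produced by screening on the same sample. The sequential multi-class scheme outlined by Fan, Feng and Tong is non-convex and is not of the form \eqref{road}. We have not determined whether the factor $\sqrt{\log n}$ in Theorem~\ref{risk} can be removed, and the constants have not been examined numerically.

\appendix
\section{Proofs}

The operator $S\otimes N$ acts on $p\times d$ matrices by $W\mapsto SWN^T$.

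\subsection{A determinant inequality}

\begin{lem}\label{det}
Let $S=\sum_{i=1}^rg_ig_i^T$, where the $g_i$ are independent $\mathcal N_p(0,\Pi)$ and $\Pi\succeq0$. For every positive semi-definite operator $A$ on $\R^{p\times d}$ and all positive definite $d\times d$ matrices $N$ and $\Lambda$,
\[
\E\det(A+S\otimes N)\le c_{r,d}\,\frac{\exp\tr(N^{-1}\Lambda)}{\det(N^{-1}\Lambda)^r}\,\det(A+\Pi\otimes\Lambda),
\qquad c_{r,d}=\prod_{a=0}^{d-1}\frac{(r+2a)!}{(2a)!}.
\]
\end{lem}

The averaging identity in Step 2 below is the fermionic case of the bosonization formula of Littelmann, Sommers and Zirnbauer (2008). We include its short proof.

\begin{proof}
By a congruence and a rotation of $\R^d$, we may assume $N=I$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.

\textbf{Step 1 (the expectation as a derivative).}
Take anticommuting generators $\theta_{j\alpha}$, with $j\le p$ and $\alpha\le2d$. For an operator $A$ write
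\[
[A]=\sum A_{(i,a),(j,b)}\,\theta_{i,2a-1}\theta_{j,2b}.
\]
Let $\int$ extract the top coefficient, oriented so that $\int e^{[A]}=\det A$. The elements $\omega_{\alpha\beta}=\sum_{ij}\Pi_{ij}\theta_{i\alpha}\theta_{j\beta}$ commute with each other and are antisymmetric in $(\alpha,\beta)$. Let $J_2=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $J=I_d\otimes J_2$. For a complex antisymmetric $2d\times2d$ matrix $\Xi$ define
\[
f(\Xi)=\int\exp\Bigl([A]+\sum_{\alpha<\beta}\Xi_{\alpha\beta}\omega_{\alpha\beta}\Bigr).
\]
This polynomial is a Pfaffian, and
\begin{equation}\label{pf}
f(\Xi)^2=\det(A\otimes J_2+\Pi\otimes\Xi).
\end{equation}

For $g\sim\mathcal N_p(0,\Pi)$ put $\eta_\alpha=\sum_jg_j\theta_{j\alpha}$. Wick's formula gives $\E\,\eta_{\alpha_1}\cdots\eta_{\alpha_{2k}}=\Pf(\omega_{\alpha_i\alpha_l})_{i,l}$. Expanding the product below, we obtain
\[
\E\,e^{[gg^T\otimes I]}=\E\prod_{a=1}^d(1+\eta_{2a-1}\eta_{2a})=\Pf(J+\omega).
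\]
Let $\partial$ be the antisymmetric matrix of the derivatives $\partial/\partial\Xi_{\alpha\beta}$, and let $\tau(\Xi)=\sum_a\Xi_{2a-1,2a}$. By independence,
\begin{equation}\label{deriv}
\E\det(A+S\otimes I)=\int e^{[A]}\Pf(J+\omega)^r=\{\Pf(J+\partial)^rf\}(0)=\{\Pf(\partial)^r(e^\tau f)\}(0).
\end{equation}

\textbf{Step 2 (the derivative as an average).}
For an entire function $F$ of $\Xi$ set
\[
F^\natural(\Xi)=\int F(V\Xi V^T)(\det V)^{-r}\,dV,
\]
where $dV$ is the Haar probability on the unitary group $U(2d)$. Then $F^\natural(V\Xi V^T)=(\det V)^rF^\natural(\Xi)$ for unitary $V$, and by analytic continuation for all invertible $V$. Every invertible antisymmetric matrix has the form $VJV^T$, with Pfaffian $\det V$. Therefore $F^\natural=F^\natural(J)\Pf^r$.

By the chain rule, replacing $F$ by $F(V\cdot V^T)$ multiplies $\{\Pf(\partial)^rF\}(0)$ by $(\det V)^r$. It follows that
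\[
\{\Pf(\partial)^rF\}(0)=\{\Pf(\partial)^rF^\natural\}(0)=c\,F^\natural(J),\qquad c=\Pf(\partial)^r\Pf^r .
\]
To evaluate $c$, use \eqref{deriv} with $A=0$, $p=r$ and $\Pi=I$. In that case $f=\Pf^r$ is homogeneous, so
\[
c=\E(\det S)^d=\prod_{i=1}^r\E(\chi_i^2)^d=c_{r,d}.
\]

Now let $\Lambda_2=\Lambda^{1/2}\otimes I_2$, whose determinant is $\det\Lambda$. Apply the averaging identity to $\Xi\mapsto(e^\tau f)(\Lambda_2\Xi\Lambda_2)$. The result is
\begin{equation}\label{avg}
\E\det(A+S\otimes I)=\frac{c_{r,d}}{(\det\Lambda)^r}\int(e^\tau f)(\Lambda_2VJV^T\Lambda_2)\,(\det V)^{-r}\,dV.
\end{equation}

\textbf{Step 3 (bounding the integrand).}
Let $\Xi=\Lambda_2VJV^T\Lambda_2$. Since $VJV^T$ is unitary, $|\tau(\Xi)|\le\tr\Lambda$. Since $J$ commutes with $\Lambda_2$, identity \eqref{pf} gives $f(\Xi)^2=\det(A_2+YV'Y)$. Here $A_2=A\otimes I_2$, $Y=\Pi^{1/2}\otimes\Lambda_2$, and $V'=I\otimes J^{-1}VJV^T$ is unitary.

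Write $A_2+YV'Y=X_1X_2^*$ with $X_1=(A_2^{1/2},\,YV')$ and $X_2=(A_2^{1/2},\,Y)$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give
\[
|f(\Xi)|^2\le\{\det(X_1X_1^*)\det(X_2X_2^*)\}^{1/2}=\det(A_2+Y^2)=\det(A+\Pi\otimes\Lambda)^2 .
\]
Insert both bounds in \eqref{avg}.
\end{proof}

\subsection{The density of the fit}

We compute the joint density of the fit and its subgradient, as Zhou (2014) does for the Lasso. For $u\in\R^{p\times d}$ let
\[
W(u)=\argmin_W\{\tfrac12|W-u|^2+\psi(W)\},\qquad\Gamma(u)=u-W(u).
\]
The map $u\mapsto(W(u),\Gamma(u))$ is Minty's bijection onto the graph of $\partial\psi$ (Rockafellar and Wets, 1998, Chapter 12). The map $W(\cdot)$ is $1$-Lipschitz and is the gradient of a convex function. So for almost every $u$ it has a symmetric derivative $\cJ$ with $0\preceq\cJ\preceq I$. For an operator $\cA$ put
\[
\cD_u(\cA)=\det(I-\cJ+\cA\cJ)=\det(I-\cJ+\cJ^{1/2}\cA\cJ^{1/2}).
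\]
If $\cJ$ is invertible, this equals $\det\cJ\cdot\det(A+\cA)$ with $A=\cJ^{-1}-I\succeq0$. By continuity, Lemma~\ref{det} and the other inequalities for $\det(A+\cdot)$ used below hold for $\cD_u(\cdot)$ as well. Let $\phi_n$ be the density of a $p\times d$ matrix with independent $\mathcal N(0,1/n)$ entries.

\begin{lem}\label{density}
Almost surely \eqref{road} has at most one minimizer. When it has one, put $\hat u=\hW+\hM-\hS\hW$.

(a) Almost surely on that event, $D$ is defined, $0\preceq D\preceq mI$, and for every symmetric $\Theta$,
\[
e^{\tr(\Theta D)}\,\cD_{\hat u}(\hS\otimes I)\le\cD_{\hat u}(\hS\otimes e^\Theta).
\]

(b) If $\Sigma=I$, then for every measurable $F\ge0$,
\[
\E\{F(\hat u,Z);\ \hW\text{ exists}\}=\int\E\bigl\{F(u,Z)\,\phi_n(\hS W(u)+\Gamma(u)-M)\,\cD_u(\hS\otimes I)\bigr\}\,du .
\]
\end{lem}

\begin{proof}
Fix $Z$ and let $\Phi(u)=\hS W(u)+\Gamma(u)$. Minimizers correspond one-to-one to solutions of $\Phi(u)=\hM$. They also form the subdifferential at $\hM$ of the convex conjugate of $\frac12\tr(W^T\hS W)+\psi(W)$. By Alexandrov's theorem (Rockafellar and Wets, 1998, Chapter 13), for almost every $\hM$ this subdifferential is either empty, or single-valued and differentiable at $\hM$.

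The map $\Phi$ is Lipschitz with Jacobian determinant $\cD_u(\hS\otimes I)$, so the area formula gives (b). It also shows that the points where $\cJ$ is undefined or this determinant vanishes have a null image. Hence, almost surely, the chain rule gives
\[
\cK:=\frac{\partial\hW}{\partial\hM}=\cJ^{1/2}\{I-\cJ+\cJ^{1/2}(\hS\otimes I)\cJ^{1/2}\}^{-1}\cJ^{1/2}.
\]
The formulas in Section 3.2 are special cases. We have $0\preceq(\hS^{1/2}\otimes I)\cK(\hS^{1/2}\otimes I)\preceq I$ and $\operatorname{rank}\hS\le m$. Thus $0\preceq D\preceq mI$.

Let $\Theta$ have eigenvalues $\vartheta_a$ and eigenvectors $v_a$. By the Cauchy--Binet formula, $\cD_u(\sum_az_a\hS\otimes v_av_a^T)$ is a polynomial in $z$ with non-negative coefficients. Setting $z_a=e^{s\vartheta_a}$ shows that $s\mapsto\log\cD_u(\hS\otimes e^{s\Theta})$ is convex. Its derivative at $0$ is $\tr\{\cK(\hS\otimes\Theta)\}=\tr(\Theta D)$, which proves (a).
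\end{proof}

\subsection{A change of measure}

The substitution $W\mapsto\Sigma^{1/2}W$ turns \eqref{road} into a problem of the same form with $\Sigma=I$. It does not change $P$, $Q$, $D$, $\hW^TM$ or $\hW^T\hM$. We assume $\Sigma=I$ in this subsection.

On $\cG_\kappa$ the eigenvalues of $\Lambda$ lie in $[\kappa^{-1},\kappa]$, as is seen by testing \eqref{Lambda} on an eigenvector. Fix a non-random $d\times d$ matrix $\Delta$, not necessarily symmetric, with $\|\Delta\|\le1/(2\kappa)$. Let $\Theta$ be a symmetric matrix that is a measurable function of $(P,Q)$, with $\|\Theta\|\le\log\kappa$ on $\cG_\kappa$. Put $\Lambda_\Delta=\Lambda+(\Delta+\Delta^T)/2$ and
\begin{align}\label{ell}
\ell(\Theta,\Delta)={}&-m\bigl\{\tr(\Theta L)+\tr(e^{-\Theta}\Lambda_\Delta)-\tr\Lambda+\log\det\Lambda-\log\det\Lambda_\Delta\bigr\}\nonumber\\
&-n\tr\{\Delta^T\hW^T(\hM-M)\}-\tfrac n2\tr(\Delta^TQ\Delta).
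\end{align}

We now construct the noise matrices on $\cG_\kappa$, writing $W$ for $\hW$. Let $U=WQ^{-1/2}$. Let $O$ be a uniformly random orthonormal basis of the column space of $ZW$, and set
\[
Y=Z^TO/\sqrt m,\qquad R=Y^TW,\qquad Y_0=Y-W\Lambda R^{-1}.
\]
Then $R^TR=P$. The columns of $W\Lambda R^{-1}$ are orthonormal by \eqref{Lambda}, and
\begin{equation}\label{algebra}
\hS W=YR=Y_0R+W\Lambda,\qquad|Y_0|^2=|Y|^2-2\tr\Lambda+d .
\end{equation}

A small randomization is needed to obtain a density. Let $\delta=(n\kappa)^{-5}$. Draw a $d\times d$ matrix $E_1$ and a symmetric $d\times d$ matrix $E_2$ uniformly from the set
\[
|E_1|^2+|E_2|^2\le\delta^2,\qquad\langle\hM-M+W\Delta,\ UE_1R+WE_2\rangle\le0 .
\]
This set contains at least half of the ball. Define
\[
Y_1=Y_0+UE_1,\qquad\Lambda'=\Lambda+\Delta+E_2,\qquad G_1=\hM-M+W\Delta+UE_1R+WE_2,
\]
and put $G=\sqrt n\,G_1$ and $H=-\sqrt m\,Y_1$. With $\Gamma=\hM-\hS W$, identity \eqref{algebra} gives
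\begin{equation}\label{G1}
G_1=Y_1R+W\Lambda'+\Gamma-M .
\end{equation}

\begin{lem}\label{change}
There is an absolute constant $C_0$ such that, for every Borel set $\cB$,
\[
\E\bigl\{e^{\ell(\Theta,\Delta)};\ \cG_\kappa,\ (G,H)\in\cB\bigr\}\le(n\kappa)^{C_0d^2}\gamma(\cB).
\]
\end{lem}

\begin{proof}
Write $a\lesssim b$ if $a\le(n\kappa)^{Cd^2}b$ for an absolute constant $C$. We express the expectation by Lemma~\ref{density}(b) and fix $u$. Now $W=W(u)$ and $\Gamma=\Gamma(u)$ are non-random, $Z$ has its original Gaussian law, and $\hM$ stands for $\hS W+\Gamma$. All bounds are on the set where $P$ and $Q$ satisfy the conditions of $\cG_\kappa$.

\textbf{Step 1 (splitting the sample covariance).}
Let $r=m-d$ and $\Pi=I-UU^T$. The matrices $ZU$ and $Z\Pi$ are independent. Hence $\hS=YY^T+S_0/m$, where $S_0$ is Wishart with $r$ degrees of freedom and scale $\Pi$, independent of $Y$. Since $S_0W=0$, the quantities $P$, $\Lambda$, $\Theta$ and $\hM$, and the law of $(E_1,E_2)$, depend only on $(u,Y)$.

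The matrix $\sqrt m\,Y^TU$ is a uniformly rotated square root of a $d\times d$ Wishart matrix with $m$ degrees of freedom. Also $\Pi Y$ is Gaussian and independent of it. Therefore $Y$ has density
\[
k\,|\det(Y^TU)|^r\phi_m(Y),\qquad k=m^{rd/2}\Big/\prod_{a=1}^d\E\chi_a^r\lesssim e^{md/2},
\]
by Stirling's formula. We have $|\det(Y^TU)|=\det\Lambda$, and \eqref{algebra} gives $\phi_m(Y)=\phi_m(Y_0)\,e^{md/2-m\tr\Lambda}$. Moreover $\|U^TY_0\|\le\kappa+1$ and $|E_1|\le\delta$, so $\phi_m(Y_0)\lesssim\phi_m(Y_1)$. Thus the density of $Y$ is
\begin{equation}\label{b1}
\lesssim\exp\{m(d+\log\det\Lambda-\tr\Lambda)\}\,\phi_m(Y_1).
\end{equation}
The sign condition on $(E_1,E_2)$ gives $|G_1|^2\le|\hM-M+W\Delta|^2+4\kappa\delta^2$. Hence
\begin{equation}\label{b2}
\phi_n(\hM-M)\lesssim\exp\bigl[n\tr\{\Delta^TW^T(\hM-M)\}+\tfrac n2\tr(\Delta^TQ\Delta)\bigr]\,\phi_n(G_1).
\end{equation}

\textbf{Step 2 (integrating out $S_0$).}
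Let $N=e^\Theta$. Let $\Lambda_s=\Lambda_\Delta+E_2$ be the symmetric part of $\Lambda'$. Its eigenvalues lie in $[1/(3\kappa),2\kappa]$. Apply Lemma~\ref{density}(a), and then Lemma~\ref{det} with $N/m$ and $\Lambda_s$, to obtain
\[
\E_{S_0}\bigl\{e^{\tr(\Theta D)}\cD_u(\hS\otimes I)\bigr\}\le
c_{r,d}\,\frac{\exp\{m\tr(N^{-1}\Lambda_s)\}}{\det(mN^{-1}\Lambda_s)^r}\,\cD_u(YY^T\otimes N+\Pi\otimes\Lambda_s).
\]
Stirling's formula gives $c_{r,d}\,m^{-rd}\lesssim e^{-md}$. In the remaining scalar factor, we may replace the exponent $r$ by $m$, and $\Lambda_s$ by $\Lambda_\Delta$, at a cost $\lesssim1$.

To bound the determinant, put $\cA_0=Y_1Y_1^T\otimes I+I\otimes\Lambda_s$. Since $\|Y-Y_1\|\le2$, we have $YY^T\preceq2Y_1Y_1^T+8I$, and so $YY^T\otimes N\preceq24\kappa^2\cA_0$. The left side has rank at most $d^2$. Therefore
\[
\cD_u(YY^T\otimes N+\Pi\otimes\Lambda_s)\le\cD_u(\cA_0+YY^T\otimes N)\le(1+24\kappa^2)^{d^2}\cD_u(\cA_0).
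\]
Adding a skew-symmetric matrix to a positive definite one cannot decrease its determinant. So $\cD_u(\cA_0)\le\cD_u(\cA_1)$, where $\cA_1=Y_1Y_1^T\otimes I+I\otimes\Lambda'^T$. We conclude that
\begin{equation}\label{b3}
\E_{S_0}\bigl\{e^{\tr(\Theta D)}\cD_u(\hS\otimes I)\bigr\}\lesssim
\exp\bigl[m\{\tr(e^{-\Theta}\Lambda_\Delta)+\tr\Theta-d-\log\det\Lambda_\Delta\}\bigr]\,\cD_u(\cA_1).
\end{equation}

\textbf{Step 3 (integrating the remaining variables).}
The exponents in \eqref{b1}, \eqref{b2} and \eqref{b3} add up to $\tr(\Theta D)-\ell(\Theta,\Delta)$, a quantity that does not involve $S_0$. The conditional density of $(E_1,E_2)$ is $\lesssim1$. Hence the expectation in the lemma is
\[
\lesssim\int\mathbb I\{(G,H)\in\cB\}\,\phi_m(Y_1)\,\phi_n(G_1)\,\cD_u(\cA_1)\,dE_1\,dE_2\,dY\,du,
\]
the integral being over the ranges described above.

For fixed $u$, change variables from $(Y,E_1,E_2)$ to $(T,Y_1,\Lambda')$, where $T=R-Y_1^TW$. This is the composition of the linear map $Y\mapsto(R,\Pi Y)$, which has Jacobian $(\det Q)^{d/2}\ge\kappa^{-d^2/2}$, with the three shears $E_1\mapsto U^TY_1$, $E_2\mapsto\Lambda'$ and $R\mapsto T$. Since $T=(Y-Y_1)^TW$, we have $\|T\|\le2\sqrt\kappa$. The skew part of $\Lambda'$ is fixed, and its symmetric part has eigenvalues in $[1/(3\kappa),2\kappa]$. So $(T,\Lambda')$ lies in a set of volume $\lesssim1$ that does not depend on $u$.

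Finally, fix $(T,Y_1,\Lambda')$ and integrate over $u$. By \eqref{G1},
\[
G_1=Y_1Y_1^TW(u)+W(u)\Lambda'+\Gamma(u)+Y_1T-M .
\]
This is a Lipschitz function of $u$ with Jacobian determinant $\cD_u(\cA_1)$. It is also injective. Indeed, suppose two points have the same image, and take the inner product of the difference of the two expressions with the difference of the $W$'s. Monotonicity of $\partial\psi$ and $\Lambda_s\succ0$ force the $W$'s to agree, and then the $\Gamma$'s agree too.

By the area formula, the integral over $u$ is at most $\int\mathbb I\{(\sqrt n\,G_1,H)\in\cB\}\,\phi_n(G_1)\,dG_1$. Integrating against $\phi_m(Y_1)$ gives $\gamma(\cB)$, and integrating over $(T,\Lambda')$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main} and Corollary \ref{coord}}

Take $\Theta=\Delta=0$, so that $\ell=0$ and $\Lambda'=\Lambda+E_2$. Define the matrices arbitrarily outside $\cG_\kappa$. Lemma~\ref{change} is then \eqref{dom}, and \eqref{G1} is \eqref{identity} in the original coordinates. The left side of \eqref{identity} belongs to $\partial\psi(\hW)$. Thus $\hW$ satisfies the optimality condition of the strictly convex problem \eqref{known}. This proves the theorem.

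For the corollary, multiply \eqref{identity} by $\Omega$:
\[
\hW\Lambda'-W_\infty=-\Omega(\hM-\hS\hW)+\Sigma^{-1/2}(G,\,H)\begin{pmatrix}I/\sqrt n\\R/\sqrt m\end{pmatrix}.
\]
Each row of $\hM-\hS\hW$ has norm at most $\lambda$. The last factor has operator norm $(1/n+\|P\|/m)^{1/2}$. Under $\gamma$, row $j$ of $\Sigma^{-1/2}(G,H)$ is $\mathcal N_{2d}(0,\Omega_{jj}I)$. By Gaussian concentration, outside a set of measure $e^{-x}$, every row $j$ has norm at most $\Omega_{jj}^{1/2}\{\sqrt{2d}+\sqrt{2\log p+2x}\}$. Take $x=t+C_0d^2\log(n\kappa)$ and apply \eqref{dom}. \qed

\subsection{Proof of Theorem \ref{risk} and Corollary \ref{tune}}

Constants $C$ below depend only on $\kappa$. For $C_1$ large, the condition on $t$ ensures that $m\ge n/2$ and that $\eta=\sqrt{t/n}$ is as small as required. We use Lemma~\ref{change} with $\cB$ the whole space, together with Markov's inequality.

\textbf{Step 1 (from $\cO_\kappa$ to $\cG_{\kappa'}$).}
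On $\cO_\kappa$ the matrix $\hW$ has rank $d$, so $\Lambda$ is defined. Let $\rho$ be an eigenvalue of $\Lambda$ that maximizes $|\log\rho|$, and let $v$ be a corresponding unit eigenvector, both chosen measurably. If $j<|\log\rho|\le j+1$, then $Q=\Lambda^{-1}P\Lambda^{-1}$ shows that $\cG_{\kappa_j}$ holds with $\kappa_j=\kappa e^{2j+2}$.

Take $\Theta=(\log\rho)vv^T$ and $\Delta=0$. Since $\kappa^{-1}\le v^TLv\le1$ and $\rho\ge2\log\rho$,
\[
\ell=m\{\rho-1-(v^TLv)\log\rho\}\ge m(|\log\rho|/\kappa-1).
\]
Therefore, for $j\ge j_0=\lceil4\kappa\rceil$ and $C_1$ large,
\[
\PP\{\cO_\kappa,\ j<|\log\rho|\le j+1\}\le(n\kappa_j)^{C_0d^2}e^{-m(j/\kappa-1)}\le e^{-mj/(2\kappa)}.
\]
The sum over $j\ge j_0$ is at most $e^{-m}\le e^{-t}/3$. Outside an event of this probability, $\cO_\kappa$ implies $\cG_{\kappa'}$ with $\kappa'=\kappa e^{2j_0}$.

\textbf{Step 2 (the two corrections).}
Work on $\cG_{\kappa'}$, and let $v$ and $w$ be fixed unit vectors. Since $1-e^{-x}\ge x-x^2$ for $|x|\le1$,
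\[
\ell(\pm\eta vv^T,0)\ge\pm m\eta\,v^T(\Lambda-L)v-m\kappa'\eta^2 .
\]
Next put
\[
\Psi=\hW^T(\hM-M)-\frac mn(\Lambda^{-1}-I),
\]
and take $\Delta=-\eta vw^T$. The inequality $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, gives
\[
\log\det\Lambda_\Delta-\log\det\Lambda\ge\tr(\Lambda^{-1}\Delta)-\kappa'^2\eta^2 .
\]
Substituting in \eqref{ell}, we find
\[
\ell(0,-\eta vw^T)\ge n\eta\,v^T\Psi w-2n\kappa'^2\eta^2 .
\]

Let $v$ and $w$ run over a $1/4$-net of the unit sphere with at most $9^d$ points. Recall that $t\ge d^2\log n$. By a union bound, outside an event of probability $e^{-t}/3$, all these values of $\ell$ are at most $Ct=Cn\eta^2$. Passing from the net to the sphere gives
\[
\|\Lambda-L\|+\|\Psi\|\le C\eta .
\]

\textbf{Step 3 (conclusion).}
On $\cO_\kappa\cap\cG_{\kappa'}$ the norms of $L^{-1}$, $\Lambda^{-1}$ and $P$ are at most $\kappa'$. Hence $\|L^{-1}-\Lambda^{-1}\|\le C\eta$ and $\|\hat Q-Q\|\le C\eta$. Moreover,
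\[
\hat\nu_k-\nu_k=\hW^T(\hat\mu_a-\mu_a)+\Bigl\{\Psi+\frac mn(\Lambda^{-1}-L^{-1})\Bigr\}y_k .
\]
Given $\hW$, the first term is $\mathcal N_d(0,Q/n)$. Its norm is at most $C\eta$ outside an event of probability $e^{-t}/3$. Since $|y_k|^2\le n/n_k$, we obtain $|\hat\nu_k-\nu_k|\le C\sqrt{t/n_k}$.

The eigenvalues of $Q$ and $\hat Q$ are bounded above and below in terms of $\kappa$. So the Kullback--Leibler divergence between the two normal laws is at most $C(d\|\hat Q-Q\|^2+|\hat\nu_k-\nu_k|^2)$. Pinsker's inequality gives \eqref{tv}, and the theorem is proved.

For the corollary, apply the theorem to each penalty. With probability at least $1-N_0e^{-t}$, every fit that satisfies $\cO_\kappa$ has an estimated error rate within $\max_ke_k$ of its true one. \qed

\end{document}
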